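# GLOBAL CONVERGENCE AND EXACT WORST-CASE RATE OF A SEMI-SMOOTH NEWTON METHOD FOR ELLIPTIC EQUATIONS WITH GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped semi-smooth Newton method of Griesse and Kunisch for a Poisson equation with penalized gradient constraint is analyzed on smooth bounded domains of any dimension $d\ge2$. The load is positive and $C^1$, the constraint bound is nonnegative and $C^2$, and the penalty parameter is $\gamma\ge1$. With no assumption on the active sets, the method converges Q-superlinearly from every Lipschitz initial guess. For the initial guess zero and large $n$, the worst gradient error after $n$ steps, over a sufficiently large bounded class of data, lies between $(c\gamma n^{-1/d})^n$ and $(c'\gamma n^{-1/d})^n$, with $c,c'$ independent of $\gamma$. No order above one holds in general, even for smooth, strictly complementary data. If the constraint bound is positive, a continuation in $\gamma$ solves the constrained problem to uniform accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ linear solves.

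**Mathematics Subject Classification.** 35J70, 49M15, 65K05, 90C33.

**Keywords and phrases.** Gradient constraints, semi-smooth Newton method, policy iteration, global convergence, rate of convergence.

## 1. INTRODUCTION

This paper is concerned with the speed of Newton's method for the problem

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\quad\text{a.e. in }\Omega,\qquad u=0\quad\text{on }\Gamma=\partial\Omega,\tag{1.1}$$

where $\Omega\subset\mathbb R^d$, $d\ge2$, is smooth and bounded.

The existence and regularity theory of (1.1) was developed in [4, 11, 18]; see [10] for its role in singular stochastic control. Griesse and Kunisch [7] proposed to apply the semi-smooth Newton method [9] to the regularized equation

$$-\Delta u_\gamma+\gamma\max\{0,|\nabla u_\gamma|^2-g^2\}=f\quad\text{in }\Omega,\qquad u_\gamma=0\quad\text{on }\Gamma.\tag{1.2}$$

Their Theorems 3.6 and 3.10 give local superlinear convergence in $H^2(\Omega)$ for $d\le3$. They require that the active sets of all iterates stay close to that of $u_\gamma$, or satisfy a uniform cone condition. The first requirement can be replaced by the strict complementarity condition

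$$|\nabla u_\gamma|\ne g\quad\text{a.e. in }\Omega.\tag{1.3}$$

No rate is given, and a systematic rule for increasing $\gamma$ is left as an open problem. A variational problem with gradient constraints is treated in [1].

The method is a policy iteration [16] for a control problem with unbounded drift. For compact control sets, Ito, Reisinger and Zhang [12] proved global Q-superlinear convergence in $H^2(\Omega)$, without a rate; see also [8]. After a truncation, their approach removes the conditions on the active sets for initial guesses close to $u_\gamma$ in $C^1$, so we do not regard this local statement as new. It does not cover the global behavior for (1.2), because the drift is proportional to the gradient of the iterate, for which no bound is known in advance.

For parabolic equations, geometric rates were obtained in [13], and controlled diffusions with bounded coefficients are treated in [14]. Gomes *et al.* [6] prove global geometric and local quadratic convergence in the parabolic case for $C^3$ Hamiltonians that are cut off at large gradients. For nonsmooth equations, orders above one are known when the nearly degenerate set has algebraically decaying measure [17].

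We analyze the unmodified method under the data assumptions of [7] (Assumption 2.1 below), for $\gamma\ge1$ and with exact linear solves.

1. For fixed $\gamma$, it converges from every Lipschitz initial guess, Q-superlinearly in every $W^{2,p}(\Omega)$, $1<p<\infty$. If it is started at zero, the maximum error is halved every $O(\gamma^2)$ steps after the first (Theorem 2.5).
2. One step per parameter suffices for convergence to the solution of (1.1), provided that $\gamma_n\uparrow\infty$ and $\sum\gamma_n^{-2}=\infty$. If $g>0$ on $\overline\Omega$, a suitable schedule gives the error $O(n^{-1/2})$ (Theorem 2.7).
3. For fixed $\gamma$, the quotients $q_n$ of successive gradient errors satisfy $\sum q_n^d<\infty$ (Theorem 3.2). Conversely, every nonincreasing positive sequence with summable $d$-th powers is an eventual lower bound for $q_n$, for suitable smooth data satisfying (1.3) (Theorem 3.3).
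4. For the initial guess zero and large $n$, the worst gradient error over a sufficiently large bounded class of data is $(\gamma n^{-1/d})^n$, up to a factor $c^n$ with $c$ independent of $\gamma$ (Corollary 3.4).

Several ingredients are borrowed. They are the monotonicity of Newton's method for convex problems [16], the comparison with a multiple of the solution [4], and the exponential change of unknown for quadratic gradient terms [5, Chap. 10]. The passage from summable quotients to a factorial rate is familiar from the conjugate gradient method [19].

Section 2 contains the global analysis, and Section 3 determines the rate. Open questions are listed in Section 4, and the standard tools are stated in the Appendix.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $S=(-\Delta)^{-1}$ for the Dirichlet solution operator. Unless stated otherwise, $c>0$ depends only on $\Omega$ and on the number $\Lambda$ in (2.3), while $C$ may also depend on $\gamma$ and on integrability exponents.

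## 2. GLOBAL ANALYSIS

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and has a smooth boundary. The data satisfy $f\in C^1(\overline\Omega)$, $g\in C^2(\overline\Omega)$, and $f>0$, $g\ge0$ on $\overline\Omega$. All penalty parameters are at least one.*

This assumption is in force throughout.

### 2.1. Regularization

We use the following results from [7], Proposition 3.2, Lemma 3.3 and Theorem 3.4. Equation (1.2) has a unique solution $u_\gamma\ge0$, which belongs to $W^{3,p}(\Omega)$ for all $p<\infty$. Its $W^{1,\infty}$ norm is bounded in terms of $\Omega$, $\|f\|_{C^1}$ and $\|g\|_{C^1}$, independently of $\gamma\ge1$. As $\gamma\to\infty$, it converges uniformly to the solution $u$ of (1.1).

Set $H(p)=\max\{0,|p|^2-g^2\}$, suppressing the dependence on $x$. This function is convex and nonnegative, it vanishes at $p=0$, and $2\chi_{\{|p|>g\}}\,p$ is a subgradient at $p$. The subgradient inequality and Theorem A.1 yield a comparison principle on $\Omega$ and its subdomains. For $v,\tilde v\in W^{2,p}$ with $p>d$ and $v\ge\tilde v$ on the boundary,

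$$-\Delta v+\gamma H(\nabla v)\ge f\ge-\Delta\tilde v+\gamma H(\nabla\tilde v)\quad\Longrightarrow\quad v\ge\tilde v.\tag{2.1}$$

In particular, $u_\gamma$ is nonincreasing in $\gamma$, and $u\le u_\gamma$.

The next estimate follows from standard barrier and Bernstein arguments. It is needed only for Theorem 2.7.

**Lemma 2.2** (regularization error). *If $g>0$ on $\overline\Omega$, then $0\le u_\gamma-u\le c/\gamma$, with $c$ depending on $\Omega,f,g$.*

*Proof.* Let $g_0=\min g$ and $w=|\nabla u_\gamma|^2-g^2$. We first show that $\gamma w\le c$.

The function $\xi=\operatorname{dist}(\cdot,\Gamma)$ is smooth on a collar $\{\xi\le\xi_0\}$. There we set $\Psi=\xi(g+s_1/\gamma+s_2\xi)$. Fix $s_2\ge\|\nabla g\|_\infty$ with $s_2\xi_0^2\ge\sup_\gamma\|u_\gamma\|_\infty$. Then $\Psi\ge u_\gamma$ on the boundary of the collar, and $\nabla\Psi\cdot\nabla\xi\ge g+s_1/\gamma$. Hence

$$-\Delta\Psi+\gamma H(\nabla\Psi)\ge-c(1+s_2+s_1/\gamma)+2s_1g_0+s_1^2/\gamma\ge f$$

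for a large $s_1$ independent of $\gamma$. By (2.1), $0\le u_\gamma\le\Psi$ in the collar. Thus $|\nabla u_\gamma|\le g+s_1/\gamma$ and $\gamma w\le c$ on $\Gamma$.

Near a positive interior maximum point of $w$ we have $\Delta u_\gamma=\gamma w-f$ and

$$\Delta w=2|D^2u_\gamma|^2+2\nabla u_\gamma\cdot(\gamma\nabla w-\nabla f)-\Delta(g^2).$$

The right-hand side is continuous, so it is nonpositive at the maximum point. Since $\nabla w=0$ there, we get $(\gamma w-f)^2\le d|D^2u_\gamma|^2\le c$. This proves $\gamma w\le c$ in $\Omega$.

With $\kappa=(1+c/(\gamma g_0^2))^{-1/2}$ we obtain $|\nabla(\kappa u_\gamma)|\le g$ and $-\Delta(\kappa u_\gamma)\le f$. By (2.1), $\kappa u_\gamma\le u_{\gamma'}$ for every $\gamma'$. Hence $\kappa u_\gamma\le u\le u_\gamma$, and the claim follows. $\square$

### 2.2. Semi-smooth Newton method

We allow the parameter to change at every step. A constant sequence $\gamma_n=\gamma$ gives the inner loop of Algorithm 3.1 in [7].

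---

**Algorithm 2.1** Semi-smooth Newton method.

1. Choose $u_0\in W^{1,\infty}(\Omega)$ and $1\le\gamma_0\le\gamma_1\le\dots$, and set $n=0$.
2. Set $A_n=\{|\nabla u_n|>g\}$, $b_n=2\chi_{A_n}\nabla u_n$ and $L_n=-\Delta+\gamma_nb_n\cdot\nabla$.
3. Solve
$$L_nu_{n+1}=f+\gamma_n\chi_{A_n}(|\nabla u_n|^2+g^2)\quad\text{in }\Omega,\qquad u_{n+1}=0\quad\text{on }\Gamma.\tag{2.2}$$
4. Increase $n$ and return to Step 2.

---

The right-hand side of (2.2) equals $f+\gamma_n(b_n\cdot\nabla u_n-H(\nabla u_n))$. By Theorem A.1, the iterates $u_n$, $n\ge1$, are well defined and lie in $W^{2,p}(\Omega)$ for all $p<\infty$. Moreover, $\Delta u_n$ is bounded. We fix $\Lambda\ge1$ such that

$$f\ge1/\Lambda,\qquad\|v\|_\infty\le\Lambda,\quad\|\nabla v\|_\infty\le\Lambda\quad\text{for }v=u_1\text{ and all }v=u_\gamma,\ \gamma\ge1,\tag{2.3}$$

where $u_1$ denotes the first iterate. If $u_0=0$, this iterate is $Sf$. In that case $\Lambda$ depends only on $\Omega$, $\min f$, $\|f\|_{C^1}$ and $\|g\|_{C^1}$.

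**Lemma 2.3** (monotonicity). *For $n\ge1$ we have $L_n(u_n-u_{n+1})\ge0$ and $0\le u_{\gamma_n}\le u_{n+1}\le u_n\le\Lambda$.*

*Proof.* By (2.2) and convexity,

$$-\Delta u_n+\gamma_{n-1}H(\nabla u_n)-f=\gamma_{n-1}\big[H(\nabla u_n)-H(\nabla u_{n-1})-b_{n-1}\cdot\nabla(u_n-u_{n-1})\big]\ge0.$$

Hence $u_n\ge u_{\gamma_{n-1}}$ by (2.1). Since $\gamma_n\ge\gamma_{n-1}$ and $H\ge0$, we also have

$$L_n(u_n-u_{n+1})=-\Delta u_n+\gamma_nH(\nabla u_n)-f\ge0.$$

The maximum principle completes the proof. $\square$

The following lemma is the key to the global analysis. It needs no bound on the gradients of the iterates.

**Lemma 2.4** (halving of the error). *Let $1\le m<k$, $1\le\gamma\le\gamma_m$ and $0<M\le\Lambda$. If*

$$u_m-u_\gamma\le M\quad\text{and}\quad\sum_{n=m}^{k-1}\gamma_n^{-2}\ge40\Lambda^4,$$

*then $u_k-u_\gamma\le M/2$.*

*Proof.* Set $\tau=M/(4\Lambda)$, $z_n=u_n-(1+\tau)u_\gamma$ and $Z_n=\max_{\overline\Omega}z_n\ge0$. Then $Z_m\le M$. For $n\ge m$, equations (1.2) and (2.2) give

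$$F_n:=L_nz_{n+1}=-\tau f+\gamma_nb_n\cdot\nabla z_n-\gamma_nH(\nabla u_n)+(1+\tau)\gamma H(\nabla u_\gamma).$$

We have $(1+\tau)\gamma H(p)\le\gamma_nH((1+\tau)p)$. If $b'$ is the subgradient of $H$ at $(1+\tau)\nabla u_\gamma$ chosen above, it follows that

$$F_n\le-\tau/\Lambda+\gamma_n(b_n-b')\cdot\nabla z_n.$$

Here $|b'|\le3\Lambda$ and $|b_n|\le3\Lambda+2|\nabla z_n|$. By Young's inequality,

$$F_n\le-\frac\tau\Lambda+6\Lambda\gamma_n|\nabla z_n|+2\gamma_n|\nabla z_n|^2\le K_n|\nabla z_n|^2,\qquad K_n:=\frac{10\Lambda^3\gamma_n^2}{\tau}=\frac{40\Lambda^4\gamma_n^2}{M}.$$

Define

$$\Phi(s)=s-\frac{e^{K_n(s-Z_n)}-e^{-K_nZ_n}}{K_n}.$$

Then $\Phi(0)=0$, $-\Phi''=K_n(1-\Phi')$, and $0\le\Phi'\le1$ on $(-\infty,Z_n]$. Lemma 2.3 gives $L_nz_n\ge F_n$, so

$$L_n\Phi(z_n)=\Phi'(z_n)L_nz_n+\big(1-\Phi'(z_n)\big)K_n|\nabla z_n|^2\ge F_n=L_nz_{n+1}.$$

The maximum principle yields $z_{n+1}\le\Phi(z_n)$. Therefore

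$$Z_{n+1}\le\Phi(Z_n)=Z_n-\frac{1-e^{-K_nZ_n}}{K_n}.$$

Suppose that $Z_k>M/4$. Then $K_nZ_n\ge10$ for $m\le n<k$, and so $Z_k\le M-\frac34\sum_{n=m}^{k-1}K_n^{-1}\le M/4$. This is a contradiction. Hence $u_k-u_\gamma\le Z_k+\tau\Lambda\le M/2$. $\square$

For a constant parameter $\gamma$ we use the notation

$$e_n=u_n-u_\gamma,\qquad M_n=\|e_n\|_\infty,\qquad E_n=\|\nabla e_n\|_\infty,\qquad w=|\nabla u_\gamma|^2-g^2.$$

Let $W_n$ be the symmetric difference of $A_n$ and $\{w>0\}$. It consists of the points that step $n$ classifies incorrectly. Subtracting $L_nu_\gamma$ from (2.2) gives the error equation

$$L_ne_{n+1}=\gamma R_n,\qquad R_n=|w|\chi_{W_n}+\chi_{A_n}|\nabla e_n|^2.\tag{2.4}$$

Since $|\nabla u_n|^2-g^2=w+2\nabla u_\gamma\cdot\nabla e_n+|\nabla e_n|^2$, we have

$$|w|\le\big(2\|\nabla u_\gamma\|_\infty+|\nabla e_n|\big)|\nabla e_n|\quad\text{on }W_n.\tag{2.5}$$

**Theorem 2.5** (global superlinear convergence for fixed $\gamma$). *Let $\gamma_n=\gamma$ for all $n$, let $u_0\in W^{1,\infty}(\Omega)$ be arbitrary, and set $k_\gamma=\lceil40\Lambda^4\gamma^2\rceil$.*

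(a) *For all $n\ge1$ we have $M_{n+k_\gamma}\le M_n/2$.*

(b) *There is an index $n_*\le c\gamma^2\log^2(2\gamma)$ such that*

$$E_n\le1,\qquad E_{n+i}\le c\gamma\,2^{-i/k_\gamma}E_n\qquad\text{for all }n\ge n_*,\ i\ge0.\tag{2.6}$$

(c) *The iterates converge to $u_\gamma$ Q-superlinearly in $W^{2,p}(\Omega)$ for every $1<p<\infty$.*

*Proof.* Part (a) follows from Lemmas 2.3 and 2.4. It implies $M_{n+i}\le2^{1-i/k_\gamma}M_n$ for $n\ge1$.

(b) By (2.4) and (2.5),

$$\|\Delta e_{n+1}\|_\infty\le2\gamma(\Lambda+E_n)(E_n+E_{n+1}).$$

Inequality (B.1) gives $E_{n+1}^2\le c\gamma M_{n+1}(1+E_n)(E_n+E_{n+1})$. If $E_{n+1}>E_n/8$, the last factor is at most $9E_{n+1}$. Consequently,

$$E_{n+1}\le\max\{E_n/8,\ c_1\gamma M_{n+1}(1+E_n)\}.\tag{2.7}$$

In particular, $1+E_{n+1}\le c\gamma(1+E_n)$. By (a), there is $n_1\le c\gamma^2\log(2\gamma)$ such that $c_1\gamma M_n\le1/8$ for $n\ge n_1$. Then $E_{n_1}\le(c\gamma)^{n_1}$, and $E_{n+1}\le\frac14\max\{1,E_n\}$ for $n\ge n_1$. This gives an index $n_*$ of the stated size with $E_n\le1$ for $n\ge n_*$.

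For such $n$, we use (2.7) and $M_n\le\operatorname{diam}(\Omega)E_n$ to find

$$E_{n+i+1}\le\max\{E_{n+i}/8,\ c\gamma\,2^{-(i+1)/k_\gamma}E_n\}.$$

Induction on $i$ proves (2.6).

(c) Set $\beta=2\Lambda+1$. For $n\ge n_*$, the drifts $b_n$ are uniformly bounded, and (2.5) shows that

$$R_n\le\omega_n|\nabla e_n|,\qquad\omega_n:=\beta\chi_{\{0<|w|\le\beta E_n\}}+E_n.$$

Since $E_n\to0$, we have $\omega_n\to0$ in $L^r(\Omega)$ for every $r<\infty$. Choose $\tilde p\in(p,\infty)$ with $W^{2,p}\hookrightarrow W^{1,\tilde p}$, and let $1/r=1/p-1/\tilde p$. Theorem A.1 and Hölder's inequality give

$$\|e_{n+1}\|_{W^{2,p}}\le C\|\omega_n\|_r\|e_n\|_{W^{2,p}}.\qquad\square$$

**Remark 2.6.** The initial guesses of [7], namely $u_0\in H^2(\Omega)\cap H^1_0(\Omega)$ with $d\le3$, are covered as well. By [7], Lemma 3.5, the iterates exist in $H^2(\Omega)\subset W^{1,6}(\Omega)$. Equation (2.2) then gives $\Delta u_1\in L^3$, hence $\nabla u_1\in L^p$ for all $p<\infty$, and then $\Delta u_2\in L^5$. So $u_2\in C^1(\overline\Omega)$, and the theorem applies with $u_2$ as the initial guess.

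### 2.3. Continuation in the regularization parameter

**Theorem 2.7** (convergence to the constrained solution). *Suppose that $\gamma_n\to\infty$ in Algorithm 2.1.*

(a) *If $\sum\gamma_n^{-2}=\infty$, then $(u_n)_{n\ge1}$ decreases uniformly to the solution $u$ of (1.1).*

(b) *If $g>0$ on $\overline\Omega$, and if $\gamma_{2n}\le2\gamma_n$ and $81\Lambda^4\gamma_{2n}^2\le n$ for all large $n$, then $\|u_n-u\|_\infty=O(1/\gamma_n)$.*

For positive $g$, the choice $\gamma_n=\max\{1,\sqrt n/(13\Lambda^2)\}$ therefore reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ linear solves. The choice $\gamma_n=(n+1)^a$ with $0<a<1/2$ needs no knowledge of $\Lambda$ and gives the error $O(n^{-a})$.

*Proof.* By Lemma 2.3, $u\le u_{n+1}\le u_n$ for $n\ge1$.

(a) For each fixed $\gamma$, repeated use of Lemma 2.4 gives $\limsup_n\max(u_n-u_\gamma)\le0$. The claim follows because $u_\gamma\to u$ uniformly.

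(b) Let $d_n=\|u_n-u\|_\infty\le\Lambda$, so that $u_n-u_{\gamma_n}\le d_n$. For large $n$, the sum $\sum_{i=n}^{2n-1}\gamma_i^{-2}$ is at least $81\Lambda^4$, and its terms are at most one. It therefore splits into two consecutive blocks, each with sum at least $40\Lambda^4$. Two applications of Lemma 2.4 with $\gamma=\gamma_n$, followed by Lemma 2.2, give $d_{2n}\le d_n/4+c/\gamma_n$, where $c$ also depends on $f$ and $g$. Hence

$$\gamma_{2n}d_{2n}\le\tfrac12\gamma_nd_n+2c.$$

Thus $\gamma_nd_n$ is bounded along a sequence $n=2^in_0$. The remaining indices are covered by the monotonicity of $d_n$ and by $\gamma_{2n}\le2\gamma_n$. $\square$

## 3. ANALYSIS OF THE RATE OF CONVERGENCE

In this section $\gamma_n=\gamma$ is constant. We set $q_n=E_{n+1}/E_n$. If $E_n=0$, then all later errors vanish by (2.4), and we put $q_n=0$.

### 3.1. Upper bound

We begin with a linear estimate whose leading constant does not depend on the drift.

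**Lemma 3.1** (sources of small mass). *Let $\|b\|_\infty\le B$, $0\le h\le1$ and $\mu=\int_\Omega h$. Let $v$ solve $-\Delta v+b\cdot\nabla v=h$ with $v=0$ on $\Gamma$. Then*

$$\|\nabla Sh\|_\infty\le c_0\,\mu^{1/d},\qquad\|\nabla(v-Sh)\|_\infty\le C_0\,\mu^{4/(3d)},$$

*where $c_0=c_0(\Omega)$ and $C_0=C_0(\Omega,B)$.*

*Proof.* We have $\|h\|_p\le\mu^{1/p}$. Elliptic regularity and the embedding $W^{1,3d/4}\hookrightarrow L^{3d}$ give

$$\|\nabla Sh\|_{3d}\le c\mu^{4/(3d)},\qquad\|\nabla Sh\|_{W^{1,3d/2}}\le c\mu^{2/(3d)},$$

with $c=c(\Omega)$. The first claim follows from (B.2). For the second, note that $(-\Delta+b\cdot\nabla)(v-Sh)=-b\cdot\nabla Sh$. Now apply Theorem A.1 with $p=3d$ and use $W^{2,3d}\hookrightarrow C^1$. $\square$

**Theorem 3.2** (summability of the error quotients). *Let $u_0\in W^{1,\infty}(\Omega)$. There is a set $J$ of at most $C$ indices such that*

$$\sum_{n\notin J}q_n^d\le(c\gamma)^d.\tag{3.1}$$

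*In particular, $\sum_nq_n^d<\infty$. Moreover, $E_n\le(c\gamma n^{-1/d})^n$ for all $n\ge C$.*

*Proof.* Let $\beta=2\Lambda+1$. For $j\ge0$ define

$$\mu_j=2^{-j}|\Omega|+\int_{\{|w|\le\beta2^{-j}\}}\frac{2^j|w|}{\beta}\,dx.$$

Summing a geometric series at each point $x$ shows that

$$\sum_{j\ge0}\mu_j\le4|\Omega|.\tag{3.2}$$

We say that an index $n\ge n_*$ has *level* $j$ if $2^{-j-1}<E_n\le2^{-j}$. In that case, (2.4) and (2.5) show that $h=2^jR_n/(\beta+1)$ satisfies $0\le h\le1$ and $\int_\Omega h\le\mu_j$. Lemma 3.1 with $B=2\gamma(\Lambda+1)$ gives

$$q_n\le c_2\gamma\mu_j^{1/d}+C_2\mu_j^{4/(3d)}.\tag{3.3}$$

In particular, $q_n\le C$ for all $n\ge n_*$.

Call the level $j$ *good* if $C_2\mu_j^{4/(3d)}\le c_2\gamma\mu_j^{1/d}\le1/4$, and *bad* otherwise. By (3.2), there are at most $C$ bad levels. At a good level we have $q_n\le2c_2\gamma\mu_j^{1/d}\le1/2$.

By (2.6), there is an integer $k'\le C$ such that $E_{n+i}\le E_n/2$ for $n\ge n_*$ and $i\ge k'$. Two indices of the same level therefore differ by less than $k'$. Hence at most $C$ indices have a bad level.

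Let $J$ consist of all $n<n_*$ and of all $n$ for which $[n-k',n]$ contains an index of bad level. Then $|J|\le C$. Suppose that $n<n'$ lie outside $J$ and have the same level. Then $n'-n<k'$, so all indices in $[n,n']$ have good levels. This gives $E_{n'}\le E_n/2$, which is impossible within one level. The indices outside $J$ thus have distinct good levels, or else $E_n=0$. Now (3.1) follows from (3.2).

Finally, let $N\le C$ be an integer bound for $|J|$, and let $n>N$ and $r=n-N$. At least $r$ of the indices $n_*,\dots,n-1$ lie outside $J$. We apply the inequality of arithmetic and geometric means to $r$ of them, and use $q_i\le C$ for the at most $N$ others. Since $E_{n_*}\le1$, this gives

$$E_n\le C\,(c\gamma r^{-1/d})^r.$$

The ratio of this bound to $(2c\gamma n^{-1/d})^n$ is at most $C2^{-n}n^{N/d}$, which is less than one for $n\ge C$. $\square$

### 3.2. Data with slow convergence

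We now show that Theorem 3.2 cannot be improved, even under (1.3). In the construction, the error made on one small cube causes the next cube to be classified incorrectly in the following step. The cubes are arranged along a space-filling curve.

**Theorem 3.3** (sharpness). *Let $\Omega$ be as in Assumption 2.1, $\gamma\ge1$ and $u_0=0$. There are constants $c,K_0>0$, depending only on $\Omega$, such that the following statements hold. In each of them the data satisfy (1.3) and*

$$f,g\in C^\infty(\overline\Omega),\qquad f\ge1,\qquad g>0,\qquad\|f\|_{C^1}+\|g\|_{C^2}\le K_0.$$

(a) *For every nonincreasing positive sequence $(a_n)_{n\ge1}$ with $\sum a_n^d<\infty$, there are data such that $q_n\ge a_n$ for all large $n$. For these data, $E_n$ and $\|e_n\|_{H^2}$ are at least $n^{-C'n}$ for some $C'$ and all large $n$. In particular, the convergence has no Q-order or R-order above one in either norm.*

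(b) *For every $n\ge N(\Omega,\gamma)$, there are data such that $E_n\ge(c\gamma n^{-1/d})^n$.*

*Proof.* In this proof, $c$ depends only on $\Omega$. Let $\bar u=S1$ and $G=\|\nabla\bar u\|_\infty$. After a rigid motion, there are $\alpha>0$ and a closed cube $Q=[-r_0/2,r_0/2]^d\subset\Omega$, with $r_0\le1$, such that

$$|\nabla\bar u-(\alpha,0,\dots,0)|\le\frac{\alpha}{40\sqrt d}\quad\text{on }Q.\tag{3.4}$$

*Step 1: a chain of cubes.* Let $\ell_0\ge2$, and let $\nu_\ell$, $\ell\ge\ell_0$, be nonnegative integers with

$$\sum_{\ell\ge\ell_0}\nu_\ell2^{-d\ell}\le\tfrac12.\tag{3.5}$$

They will be chosen in Step 4. Below, $o(1)$ denotes a quantity that tends to zero as $\ell_0\to\infty$ for fixed $\gamma$, uniformly in the iteration index and in $(\nu_\ell)$.

Since $d\ge2$, we have $\sum_{\ell\ge\ell_0}(\nu_\ell+2^\ell)2^{-d\ell}\le1$. Expanding the deficit in base $2^d$, we find integers $N_\ell\ge\nu_\ell+2^\ell$ with $\sum_{\ell\ge\ell_0}N_\ell2^{-d\ell}=1$. Divide $[0,1)$ from left to right into $N_{\ell_0}$ intervals of length $2^{-d\ell_0}$, then $N_{\ell_0+1}$ intervals of length $2^{-d(\ell_0+1)}$, and so on. The left endpoint of each interval is a multiple of its length.

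The Hilbert curve (Appendix C) maps the closures of these intervals onto dyadic subcubes of $Q$. Their interiors $Q_0,Q_1,\dots$ are disjoint and cover $Q$ up to a null set, and consecutive cubes touch. The side lengths $\rho_k$ are nonincreasing and satisfy

$$\rho_j\le2(k-j)\rho_k\quad(j<k),\qquad\frac1{\rho_k}\le\frac1{\rho_0}+\frac{2k}{r_0}.\tag{3.6}$$

Indeed, let $\rho_k=r_02^{-\ell}$. If $\rho_j>2\rho_k$, then at least $2^{\ell-1}$ cubes lie between $Q_j$ and $Q_k$. If $\rho_k<\rho_0$, then $k\ge2^{\ell-1}$.

Next we choose open cubes $P_k\subset Q_k$ of side $\rho_k/10$ and signs $\sigma_k$, with $\sigma_0=1$, such that

$$\sigma_{k+1}(x_1-y_1)\ge\rho_k/10\qquad\text{for }x\in P_{k+1},\ y\in P_k.\tag{3.7}$$

This can be done inductively. The projection of $P_k$ onto the first axis has length at most $\rho_{k+1}/5$. The first and last tenths of the projection of $Q_{k+1}$ are $4\rho_{k+1}/5$ apart. One of them therefore has distance at least $3\rho_{k+1}/10\ge\rho_k/10$ from the projection of $P_k$.

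*Step 2: the data.* Let $\eta(t)=\exp(-t^{-1/(d+2)})$ for $t>0$ and $\eta(t)=0$ otherwise. Define

$$\varphi(y)=\prod_{i=1}^d\eta\big(y_i(1-y_i)\big),\qquad\psi(x)=\sum_{i=1}^d\eta\big(x_i^2-r_0^2/4\big).$$

Both functions are smooth. The first is positive exactly on $(0,1)^d$, and the second exactly outside $Q$. Since $\eta(s)\le t<1$ implies $s\le(\log(1/t))^{-d-2}$, we have

$$|\{0<\varphi\le t\}|+|\Omega\cap\{0<\psi\le t\}|\le c\,(\log(1/t))^{-d-2}\qquad(0<t\le1/2).\tag{3.8}$$

For a cube $P=a+\rho(0,1)^d$, write $\varphi_P(x)=\varphi((x-a)/\rho)$. With $c_0$ from Lemma 3.1 and the unit ball $B_1$, set

$$\theta=\frac{\alpha\int\varphi}{80\,|\partial B_1|\,(20\sqrt d)^d},\qquad T=\max\Big\{2,\frac{(2G+1)(c_0+1)}{\theta}\Big\}.$$

These two numbers depend only on $\Omega$. Define the amplitudes

$$\delta_0=e^{-1/\rho_0},\qquad\delta_{k+1}=\theta\gamma\rho_k\delta_k.$$

We take $\ell_0$ so large that $\theta\gamma\rho_0\le1/2$ and $T^2\delta_0\le1$. By (3.6),

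$$\delta_k\le2^{-k}e^{-1/\rho_0}\le e^{-c/\rho_k}.\tag{3.9}$$

Now put

$$w=-\psi+\sum_{k\ge0}\sigma_k\delta_k\big(\varphi_{P_k}+\sqrt{\rho_k}\,\varphi_{Q_k}\big),\qquad g=\sqrt{|\nabla\bar u|^2-w},\qquad f=1+\gamma\max\{0,w\}.$$

The terms of the series are nonzero on disjoint sets. By (3.9), the series converges in every $C^l$ norm, and its sum is $o(1)$ in each of them. The same holds for $\max\{0,w\}$, which is the subseries over $\sigma_k=1$.

Moreover, $|\nabla\bar u|^2+\psi>0$ on $\overline\Omega$. For large $\ell_0$, the data are therefore smooth and positive, and they obey a bound $K_0(\Omega)$. By construction, $u_\gamma=\bar u$, and $w=|\nabla u_\gamma|^2-g^2$ is nonzero almost everywhere.

*Step 3: the iterates.* We show by induction that, for large $\ell_0$,

$$P_n\subset W_n,\qquad|w|\le T\delta_n\ \text{ on }W_n,\qquad|\nabla e_n|\le T\delta_n\ \text{ on }A_n.\tag{3.10}$$

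For $n=0$ this holds because $A_0=\emptyset$, $W_0=\{w>0\}$ and $\sigma_0=1$.

Assume (3.10) for some $n$, and write $R_n=\delta_n(\varphi_{P_n}+h_n)$. Then $0\le h_n\le T+1$ by (2.4), and

$$\int_\Omega h_n\le T^2\delta_n|\Omega|+\rho_n^{d+1/2}+2\sum_{k>n}\frac{\delta_k}{\delta_n}\rho_k^d+T\sum_{k<n}|W_n\cap Q_k|+T|W_n\setminus Q|.\tag{3.11}$$

The first three terms are $o(1)\rho_n^d$, by (3.9) and because $\sum_{k>n}\delta_k/\delta_n\le2\theta\gamma\rho_0$.

For $k<n$, on $W_n\cap Q_k$ we have

$$0<\varphi_{Q_k}\le\frac{T\delta_n}{\delta_k\sqrt{\rho_k}}\le\zeta^{\,n-k},\qquad\zeta:=T\theta\gamma\sqrt{\rho_0}=o(1).$$

Hence (3.8) and (3.6) give

$$\sum_{k<n}|W_n\cap Q_k|\le c\,(\log(1/\zeta))^{-d-2}\rho_n^d\sum_{k<n}(n-k)^{-2}=o(1)\rho_n^d.$$

On $W_n\setminus Q$ we have $0<\psi\le T\delta_n$. So the last term of (3.11) is at most $c\rho_n^{d+2}$, by (3.8) and (3.9). Altogether, $\int_\Omega h_n=o(1)\rho_n^d$.

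By (3.10), the drift of $L_n$ is bounded by $2\gamma(G+1)$. Applying Lemma 3.1 to $\varphi_{P_n}$ and to $h_n/(T+1)$, we obtain

$$\big\|\nabla e_{n+1}-\gamma\delta_n\nabla S\varphi_{P_n}\big\|_\infty=o(1)\,\gamma\rho_n\delta_n.\tag{3.12}$$

For large $\ell_0$ this implies

$$E_{n+1}\le(c_0+1)\gamma\rho_n\delta_n\le\frac{T\delta_{n+1}}{2G+1}\le1.$$

Together with (2.5), this proves the last two assertions of (3.10) for $n+1$.

It remains to prove the first assertion. The function $S\varphi_{P_n}$ differs from the Newtonian potential of $\varphi_{P_n}$ by a harmonic function with boundary values $O(\rho_n^d)$. Since $Q$ has positive distance from $\Gamma$,

$$\nabla S\varphi_{P_n}(x)=-\frac1{|\partial B_1|}\int_{P_n}\frac{x-y}{|x-y|^d}\,\varphi_{P_n}(y)\,dy+O(\rho_n^d)\qquad(x\in Q).$$

For $x\in P_{n+1}$ and $y\in P_n$ we have $|x-y|\le2\sqrt d\,\rho_n$. By (3.4) and (3.7),

$$\sigma_{n+1}\nabla\bar u(x)\cdot(x-y)\ge\alpha\rho_n/20.$$

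The definition of $\theta$, together with (3.12) and $d\ge2$, now yields

$$-\sigma_{n+1}\nabla\bar u\cdot\nabla e_{n+1}\ge(4\theta-o(1))\gamma\rho_n\delta_n\ge2\delta_{n+1}\quad\text{on }P_{n+1}.\tag{3.13}$$

On this cube $0<\sigma_{n+1}w\le2\delta_{n+1}$, whereas

$$\sigma_{n+1}\big(|\nabla u_{n+1}|^2-g^2\big)\le2\delta_{n+1}-4\delta_{n+1}+T^2\delta_{n+1}^2<0.$$

Thus $P_{n+1}\subset W_{n+1}$. All requirements on $\ell_0$ depend only on $\Omega$ and $\gamma$, so the induction is complete.

From (3.13) and the upper bound for $E_{n+1}$ we conclude that

$$\frac{2\delta_n}{G}\le E_n\le T\delta_n,\qquad q_n\ge c_3\gamma\rho_n\qquad(n\ge1),\qquad c_3:=\frac{2\theta}{GT}.\tag{3.14}$$

*Step 4: choice of the cubes.* For (a), set $a_n'=a_n/(c_3\gamma)$. Let $\nu_\ell$ be the number of $n$ with $r_02^{-\ell-1}<a_n'\le r_02^{-\ell}$. Since $\sum a_n^d<\infty$, condition (3.5) holds for large $\ell_0$. Fix such an $\ell_0$, and let $m_0$ be the number of $n$ with $a_n'>r_02^{-\ell_0}$.

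If $n$ is counted by $\nu_\ell$, monotonicity gives $n\le m_0+\sum_{i=\ell_0}^\ell\nu_i$. At least $2^\ell+\sum_{i=\ell_0}^\ell\nu_i$ cubes have side at least $r_02^{-\ell}$. Hence $\rho_n\ge a_n'$ as soon as $2^\ell>m_0$, and (3.14) gives $q_n\ge a_n$.

By (3.6), we have $\delta_n\ge n^{-C'n}$ for some $C'$ and all large $n$. The lower bounds for the errors follow from (3.14) and from

$$C\|e_{n+1}\|_{H^2}\ge\|L_ne_{n+1}\|_2\ge\gamma\delta_n\|\varphi_{P_n}\|_2.$$

For (b), let $\ell_0$ be the least integer with $2^{d\ell_0}\ge2n$. It is large enough when $n\ge N(\Omega,\gamma)$. Take $\nu_{\ell_0}=n$ and $\nu_\ell=0$ otherwise. Then $\rho_0=\dots=\rho_{n-1}\ge cn^{-1/d}$, and for large $n$,

$$E_n\ge\frac2G\,e^{-1/\rho_0}(\theta\gamma\rho_0)^n\ge(c\gamma n^{-1/d})^n.\qquad\square$$

Let $\mathcal D_K$ be the class of data satisfying Assumption 2.1 with $f\ge1/K$ and $\|f\|_{C^1}+\|g\|_{C^2}\le K$.

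**Corollary 3.4** (exact worst-case rate). *Let $u_0=0$ and $K\ge\max\{1,K_0\}$. There are $c,c'>0$, depending only on $\Omega$ and $K$, such that for every $\gamma\ge1$ and all $n\ge N(\Omega,K,\gamma)$,*

$$\big(c\gamma n^{-1/d}\big)^n\le\sup_{(f,g)\in\mathcal D_K}\|\nabla(u_n-u_\gamma)\|_\infty\le\big(c'\gamma n^{-1/d}\big)^n.$$

*For fixed $\gamma$, the number of steps after which the gradient error stays below $\varepsilon$ for all data in $\mathcal D_K$ is therefore*

$$(d+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

*Proof.* For $u_0=0$, a single number $\Lambda=\Lambda(\Omega,K)$ satisfies (2.3) on $\mathcal D_K$. The two bounds follow from Theorems 3.2 and 3.3(b). The negative logarithm of the worst error is thus $(1/d+o(1))\,n\log n$, and inverting this relation gives the number of steps. $\square$

## 4. CONCLUSION AND OUTLOOK

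Under Assumption 2.1, the method of [7] needs neither damping nor conditions on the active sets, and its asymptotic worst-case rate is determined in both $n$ and $\gamma$. We do not know whether the factor $\gamma^2$ in Theorem 2.5 and the count $O(\varepsilon^{-2})$ obtained from Theorem 2.7 are optimal. Our results concern exact solves in function space. It remains to extend them to stabilized discretizations and to the degenerate equations of portfolio optimization discussed in [7].

## APPENDIX

### A – Linear equations

**Theorem A.1.** *Let $L=-\Delta+b\cdot\nabla$ with $\|b\|_\infty\le B$.*

(i) *If $v\in W^{2,p}$ with $p>d$ satisfies $Lv\ge0$ in a bounded domain, is continuous up to its boundary and is nonnegative there, then $v\ge0$.*

(ii) *For $1<p<\infty$, the operator $L:W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)\to L^p(\Omega)$ is an isomorphism. The norm of its inverse is bounded in terms of $\Omega$, $p$ and $B$.*

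Part (i) and the bijectivity are [5], Theorems 9.1 and 9.15. For the uniform bound, suppose that $\|v_k\|_{W^{2,p}}=1$ and $-\Delta v_k+b_k\cdot\nabla v_k\to0$ in $L^p$, with $\|b_k\|_\infty\le B$. Along a subsequence, $b_k\to b$ weakly-$*$ in $L^\infty$, and $v_k\to v$ weakly in $W^{2,p}$ and strongly in $W^{1,p}$. Then $Lv=0$, so $v=0$. Hence $\Delta v_k\to0$ in $L^p$, which is a contradiction.

### B – Interpolation inequalities

If $v\in H^1_0(\Omega)$ and $\Delta v\in L^\infty(\Omega)$, then by [2], Lemma A.2,

$$\|\nabla v\|_\infty^2\le c(\Omega)\|v\|_\infty\|\Delta v\|_\infty.\tag{B.1}$$

For $z\in W^{1,3d/2}(\Omega)$, the Gagliardo–Nirenberg inequality [15] gives

$$\|z\|_\infty^2\le c(\Omega)\|z\|_{3d}\|z\|_{W^{1,3d/2}}.\tag{B.2}$$

### C – Hilbert curve

For every closed cube $Q\subset\mathbb R^d$ there is a continuous map from $[0,1]$ onto $Q$ with the following property (see [3]). For each $\ell\ge0$, it maps the intervals $[i2^{-d\ell},(i+1)2^{-d\ell}]$, $0\le i<2^{d\ell}$, onto the $2^{d\ell}$ distinct closed dyadic subcubes of generation $\ell$.
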